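# Social learning with random decision making and finite memory: the cost of irrational agents

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study Bayesian agents that choose between two hypotheses one after another, when a known fraction $\xi$ of them is irrational and decides by tossing a coin. Wang and Djurić showed that rational agents who randomize according to their beliefs learn the true hypothesis if they see all past decisions. Here each agent sees only the last $K$ decisions. We assume that the private observations are uniformly informative and have bounded $\chi^2$-divergences, and that $\xi$ is bounded away from one. We also assume that a rational agent's choice probability rises from zero to one with its belief, at a slope bounded above and away from zero. We prove that the long-run error, defined as the upper limit of the error probabilities of the rational agents, is $e^{-\Theta(K)}$ if $\xi=0$. If $\xi>0$, it lies between $c\xi/K$ and $C(\xi/K+e^{-cK})$. Thus no finite memory yields asymptotic learning, and any fixed positive fraction of irrational agents changes the error from exponentially small to order $1/K$. When the irrational agents toss fair coins, a rule that is not based on beliefs still has exponentially small error.

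*Keywords:* social learning, finite memory, random decision making, irrational agents, Bayesian learning

## 1. Introduction

Agents who learn from each other's decisions can herd on a wrong hypothesis [1, 2]. If each of them chooses the more probable hypothesis, this happens with positive probability when the log-likelihood ratio (LLR) of the private observations is bounded [3]. Randomness in the decisions is a remedy. Wang and Djurić [4] let each rational agent draw its decision from its posterior. They showed that the error probability of the rational agents then tends to zero, even if most agents are irrational. Related conclusions hold for agents with diverse private preferences [5] and for agents with logit responses [6]. In [7], herds are broken by agents who occasionally reveal their observations, and in [8] posterior sampling is combined with a non-Bayesian reading of the past. In all these models, every earlier decision enters the information of an agent.

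The problem with finite memory goes back to Cover [9] and Hellman and Cover [10]. Suppose that each agent sees the last $K$ decisions. Myopic Bayesian agents then learn if the LLR is unbounded in both directions, and fail if it is bounded [11]. With a bounded LLR, specially designed rules achieve learning in probability for $K\ge2$ [12]. If the decisions are randomly flipped, no rule learns with bounded memory [13], and more general garblings are treated in [14]. Sufficiently diverse preferences also prevent learning in sparse networks [15]. An extension of [11] to many states can be found in [16].

The results closest to ours are those of [12, 13, 15]. They decide whether the error vanishes. To our knowledge, it was not known how small the error of randomizing Bayesian agents becomes with a given memory. The difficulty is that the social belief is no longer a martingale. It is a function on $2^K$ windows that evolves by a nonlinear recursion, and an agent does not know the social beliefs of the agents it observes.

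In this paper, we answer this question for a class of random policies that contains the policy of [4], logit responses, and optimal choice with smoothly distributed private preferences. The policies and the observation models may vary from agent to agent. Under assumptions (A1)–(A3) below, our contributions are the following.

1. Without irrational agents, the long-run error is $e^{-\Theta(K)}$. In particular, it is positive for every $K$, even with Gaussian observations, for which myopic agents learn with $K=1$.
2. With a fraction $\xi>0$ of irrational agents, the long-run error is of order $\xi/K$, unless $\xi$ is exponentially small in $K$.
3. This loss is caused by the policies. If the irrational agents toss fair coins, a designed rule has exponentially small error.

Hence the irrational agents, who do not affect the limit in [4], increase exponentially the memory required for a given accuracy.

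The result has a simple explanation. If a hypothesis has a small posterior probability $p$, about $\log(1/p)+\xi/p$ consecutive decisions in its favor are needed to restore it. The second term arises because a dissenter is probably irrational when $p<\xi$. Learning continues while this number is small compared with $K$, and it stops once the required evidence no longer fits in the window.

Our upper bound is in the spirit of the improvement principle of [11, 17], but it tracks a statistic of many decisions instead of the payoff of one neighbor. Our lower bounds use an idea of [10], which is to compare probability flows into and out of a set of states under the two hypotheses. The theorem of [10] does not apply, because our system is time-varying, and time-varying rules can learn [9, 12].

Section 2 gives the model and Section 3 the policies. The main theorem is stated and proved in Section 4. Section 5 contains examples and the designed rule, and Section 6 concludes.

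## 2. Problem formulation

The true hypothesis is $\mathcal H_\theta$, where $\theta$ is uniform on $\{0,1\}$. We write $P_k$ and $\mathbb E_k$ for probability and expectation given $\theta=k$. Agent $A_n$, $n\ge1$, has a private observation $y_n$ with density $\phi_{n,\theta}$ and makes a decision $\alpha_n\in\{0,1\}$. The observations are independent given $\theta$, and $\phi_{n,0}$ and $\phi_{n,1}$ are positive on the same set.

The memory is an integer $K\ge1$. The *window* $x_n$ consists of the decisions $\alpha_t$ with $\max(1,n-K+1)\le t\le n$, and $x_0$ is empty. Agent $A_{n+1}$ knows its index, $x_n$ and $y_{n+1}$. The social belief, its odds, and the private belief are

$$
\pi_n=P(\theta=1\mid x_n),\qquad h_n=\frac{\pi_n}{1-\pi_n},\qquad \beta_{n+1}=P(\theta=1\mid x_n,y_{n+1}).
$$

Each agent is irrational with probability $\xi$, independently of everything else. An irrational agent decides one with probability $\eta\in[0,1]$, regardless of its information. The types are hidden, while the model and the policies are known to all. We put $\zeta=\xi\eta$.

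Fix $\Lambda>1$. We use the following assumptions, for all $n$.

**(A1)** $\frac12\int|\phi_{n,1}-\phi_{n,0}|\ge1/\Lambda$ and $\xi\le1-1/\Lambda$.

**(A2)** $\int\phi_{n,1}^2/\phi_{n,0}\le\Lambda$ and $\int\phi_{n,0}^2/\phi_{n,1}\le\Lambda$.

The error of a rational agent and the *long-run error* are

$$
e_n=P(\alpha_n\ne\theta\mid A_n\text{ is rational}),\qquad e^*=\limsup_{n\to\infty}e_n .
$$

Asymptotic learning means that $e^*=0$.

## 3. Decision making policies

A rational agent $A_n$ decides one with probability $g_n(\beta_n)$, where $g_n:[0,1]\to[0,1]$ is its policy.

### 3.1. Deterministic policy

The myopic policy is $g_n(\beta)=\mathbf 1\{\beta>1/2\}$. We use it only for comparison.

### 3.2. Regular random policies

We call the policies *regular* if they satisfy the following assumption.

**(A3)** $g_n(0)=0$, $g_n(1)=1$, and $(v-u)/\Lambda\le g_n(v)-g_n(u)\le\Lambda(v-u)$ for $0\le u\le v\le1$.

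The random policy of [4] is $g_n(\beta)=\beta$. After averaging over the type, $A_n$ decides one with probability $f_n(\beta_n)$, where

$$
f_n=\zeta+(1-\xi)g_n .
$$

By (A1) and (A3), the difference quotients of $f_n$ lie in $[\Lambda^{-2},\Lambda]$. By induction, every window has positive probability under both hypotheses. Given $\theta$, the windows form a time-inhomogeneous Markov chain, and $h_n(x)=P_1(x_n=x)/P_0(x_n=x)$.

## 4. Analysis

**Theorem 1.** *There are constants $c,C>0$, depending only on $\Lambda$, with the following property. Under (A1)–(A3), for every $K\ge1$,*

$$
c\,\frac{\xi}{K}\ \le\ e^*\ \le\ C\left(\frac{\xi}{K}+e^{-cK}\right). \tag{1}
$$

*If $\xi=0$, then also*

$$
e^*\ge e^{-CK}. \tag{2}
$$

*The upper bound in (1) does not require (A2).*

All constants below are positive and depend only on $\Lambda$. The unnumbered constants $c$ and $C$ may change from line to line. Interchanging the labels zero and one preserves the assumptions and replaces $\eta$ by $1-\eta$, so every statement has a mirror image.

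### 4.1. The effect of one decision

Let

$$
\delta=\frac1{4\Lambda^4},\qquad \sigma=2\theta-1,\qquad z_n=\alpha_n-f_n(1/2).
$$

Note that $2\delta\le f_n(1/2)\le1-2\delta$. The first lemma applies to any event that the next agent can observe. It allows us to avoid computing the beliefs attached to individual windows.

**Lemma 1.** *Assume (A1) and (A3). Let $E$ be an event of positive probability determined by $x_n$, and let $p=P(\theta=1\mid E)$. Then:*

*(a) $\zeta+\Lambda^{-2}p\le P(\alpha_{n+1}=1\mid E)\le\zeta+\Lambda p$.*

*(b) $\operatorname{Cov}(\theta,\alpha_{n+1}\mid E)\ge16\delta p^2(1-p)^2$, and hence*

$$
P(\theta=1\mid E,\alpha_{n+1}=1)\ge p+\frac{16\delta p^2(1-p)^2}{\zeta+\Lambda p}.
$$

*(c) $\mathbb E[\sigma z_{n+1}\mid E]\ge\delta$.*

*(d) If $p\ge1-\delta$, then $\mathbb E[z_{n+1}\mid E]\ge\delta$.*

*Proof:* We condition on $E$ and drop the index $n+1$. Since $\mathbb E\beta=p$, part (a) follows from the slope bounds on $f$.

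Let $Q$ be the indicator of $\phi_1(y)>\phi_0(y)$. By (A1), $\operatorname{Cov}(\beta,Q)=\operatorname{Cov}(\theta,Q)\ge p(1-p)/\Lambda$. The Cauchy–Schwarz inequality gives

$$
\operatorname{Var}\beta\ge4\Lambda^{-2}p^2(1-p)^2.
$$

Now $\operatorname{Cov}(\theta,\alpha)=\operatorname{Cov}(\beta,f(\beta))\ge\Lambda^{-2}\operatorname{Var}\beta$. A decision equal to one raises the posterior by $\operatorname{Cov}(\theta,\alpha)/P(\alpha=1)$. This proves (b).

For (c), we have

$$
\mathbb E[\sigma z]=\mathbb E\big[(2\beta-1)(f(\beta)-f(\tfrac12))\big]\ge2\Lambda^{-2}\big[(p-\tfrac12)^2+\operatorname{Var}\beta\big]\ge\tfrac38\Lambda^{-4},
$$

because $(p-\frac12)^2+4p^2(1-p)^2\ge3/16$. For (d), we have $\mathbb Ez\ge f(1)-f(\frac12)-\Lambda(1-p)\ge\frac12\Lambda^{-2}-\Lambda\delta\ge\delta$. $\square$

As in [4], we call $l^{(k)}=P_k(\alpha_{n+1}=1\mid x_n=x)$ the action likelihoods. The *likelihood ratio* of a decision is $l^{(1)}/l^{(0)}$ for a one and $(1-l^{(1)})/(1-l^{(0)})$ for a zero.

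**Lemma 2.** *Under (A1)–(A3), there is a constant $B\ge2$ such that:*

*(a) The likelihood ratio of a one is at least $1$, and that of a zero lies in $[1/B,1]$.*

*(b) If $h=h_n(x)\le1$, then $l^{(0)}\ge\zeta+h/B$ and $l^{(0)}+h/B\le l^{(1)}\le\zeta+Bh$.*

*(c) $\mathbb E_0\min(h_n,1)\le Be_{n+1}$.*

*Proof:* With $R=\phi_1(y)/\phi_0(y)$, we have $\beta=hR/(1+hR)$. Given $x_n=x$, assumption (A2) and Jensen's inequality yield

$$
\mathbb E_1\beta\le\Lambda h,\qquad \frac{\mathbb E_0\beta}{h}=\mathbb E_1(1-\beta)\ge\frac1{1+\Lambda h},\qquad \mathbb E_0(1-\beta)\le\min\Big(1,\frac\Lambda h\Big).
$$

In particular, $\mathbb E_1(1-\beta)\ge\mathbb E_0(1-\beta)/(1+\Lambda^2)$. Lemma 1(b) gives $l^{(1)}-l^{(0)}\ge16\delta\pi_n(1-\pi_n)$. These inequalities and the slope bounds prove (a) and (b).

Since $e_n=\mathbb E[\beta_n(1-g_n(\beta_n))+(1-\beta_n)g_n(\beta_n)]$, we have

$$
\tfrac2\Lambda\,\mathbb E\beta_n(1-\beta_n)\le e_n\le2\Lambda\,\mathbb E\beta_n(1-\beta_n). \tag{3}
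$$

Moreover,

$$
\pi_n(1-\pi_n)\ge\mathbb E[\beta_{n+1}(1-\beta_{n+1})\mid x_n]\ge\pi_n(1-\pi_n)\int\frac{\phi_0\phi_1}{\phi_0+\phi_1}\ge\frac{\pi_n(1-\pi_n)}{1+\Lambda}. \tag{4}
$$

Part (c) follows because $\mathbb E\pi_n(1-\pi_n)=\frac12\mathbb E_0\pi_n\ge\frac14\mathbb E_0\min(h_n,1)$. $\square$

Inequality (3) uses only (A3). By (3) and (4), the quantity $1-\mathbb E_1\pi_n=2\mathbb E\pi_n(1-\pi_n)$ is within constant factors of $e_{n+1}$. Therefore Theorem 1 also describes the expected social belief studied in [4].

### 4.2. The upper bound

We may assume that $K$ exceeds a large constant, since the other cases follow by increasing $C$. All times in this subsection are at least $K$. Put

$$
L=\lfloor K/4\rfloor,\qquad \kappa=\frac{\log(4/\delta)}{L},\qquad M=\frac{\delta}{4\kappa},\qquad \lambda=\frac\delta{20}.
$$

Thus $M$ is a constant multiple of $L$. Consider the discounted vote

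$$
S_n=\sum_{j=0}^{L-1}(1-\kappa)^jz_{n-j}.
$$

Its total weight is $W=(1-(1-\kappa)^L)/\kappa\ge1/(2\kappa)$, and

$$
S_{n+1}-S_n=z_{n+1}-r_n,\qquad r_n=\kappa S_n+(1-\kappa)^Lz_{n+1-L}.
$$

We always have $|r_n|\le1$, so $|S_{n+1}-S_n|\le2$. If $|S_n|\le M$, then $|r_n|\le\delta/2$.

Let $w(u)=e^{-\lambda|u|}\mathbf 1\{|u|\le M\}$ and $\psi(s)=\int_s^\infty w(u)\,du$. Define

$$
J_n=\mathbb E\psi(\sigma S_n),\qquad G_n=\mathbb Ew(S_n),\qquad Y_n=\sum_{t=n}^{n+3L}G_t .
$$

Here $J_n$ is a smoothed error probability of the vote, and $G_n$ measures the probability of a close vote. We have $1\le\psi(s)\le2/\lambda$ for $s\le0$, and $\psi(s)\le w(s)/\lambda$ for $s>0$. Hence

$$
P(\sigma S_n\le0)\le J_n\le\tfrac2\lambda P(\sigma S_n\le0)+\tfrac1\lambda G_n. \tag{5}
$$

We first show that close votes reduce $J_n$.

**Lemma 3.** $J_{n+1}-J_n\le-\frac\delta4G_n+3e^{-\lambda M}P(|S_n|\le M+2)$.

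*Proof:* Let $\Delta=\psi(\sigma S_{n+1})-\psi(\sigma S_n)$. If $|S_n|\le M-2$, then

$$
\Delta\le w(S_n)\big[-\sigma(z_{n+1}-r_n)+2(e^{2\lambda}-1)\big].
$$

Since $2(e^{2\lambda}-1)\le\delta/4$, Lemma 1(c) gives $\mathbb E[\Delta\mid x_n]\le-\frac\delta4w(S_n)$.

If $M-2<|S_n|\le M+2$, then $\Delta+\frac\delta4w(S_n)\le(2+\frac\delta4)e^{-\lambda(M-4)}\le3e^{-\lambda M}$. If $|S_n|>M+2$, then $\Delta=w(S_n)=0$. $\square$

The next lemma bounds from below the probability that a vote is overturned.

**Lemma 4.** *There is a constant $C_1\ge1$ with the following property. Let $n\le s\le n+L$, and let $E\subseteq\{S_n\le0\}$ be determined by $\alpha_{n-L+1},\dots,\alpha_s$. Suppose that $P(\theta=1\mid E)\ge p>0$ and*

$$
k:=\big\lceil C_1\big(\log(e/p)+\zeta/p\big)\big\rceil\le L .
$$

*Then $Y_n\ge\frac\delta2P(E)\,(\zeta+\Lambda^{-2}p)^k$.*

*Proof:* Let $E_j=E\cap\{\alpha_{s+1}=\dots=\alpha_{s+j}=1\}$ and $p_j=P(\theta=1\mid E_j)$. Since $K\ge4L$, every agent $A_t$ with $s+j<t\le n+3L$ observes whether $E_j$ occurred. By Lemma 1, the $p_j$ are nondecreasing, and $P(E_k)\ge P(E)(\zeta+\Lambda^{-2}p)^k$.

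If $p_j\le1-\delta$, then

$$
p_{j+1}\ge p_j+\frac{c_1p_j^2}{\zeta+p_j},\qquad c_1=\frac{16\delta^3}{\Lambda}\le1.
$$

The function $V(u)=\log(1/u)+\zeta/u$ is decreasing, is nonnegative on $(0,1]$, and satisfies $|V'|\ge(\zeta+p_j)/(4p_j^2)$ on $[p_j,2p_j]$. So each such step lowers $V$ by at least $c_1/4$. With $C_1=4/c_1$, it follows that $p_k>1-\delta$.

Lemma 1(d), applied to $E_k$ and each of the next $L$ agents, gives $\mathbb E[S_{s+k+L}\mid E_k]\ge\delta W$. Since $S_{s+k+L}\le W$, we obtain $P(S_{s+k+L}>0\mid E_k)\ge\delta$. On this event the vote changes sign, so $|S_t|\le1$ and $w(S_t)\ge1/2$ for some $t\in[n,n+3L]$. $\square$

When $\xi$ is small, the factor $e^{-\lambda M}$ in Lemma 3 is not small enough for our purpose. We therefore compare the whole error term with $Y_n$. Let $m=\lfloor\kappa_1L\rfloor$, where the constant $\kappa_1$ is so small that

$$
m\le M,\qquad \kappa_1\le\frac1{2C_1},\qquad \binom Lm\le e^{\lambda M/2}.
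$$

Put $\ell=\min(\log(1/\xi),m)$, with $\ell=m$ if $\xi=0$.

**Lemma 5.** *There is a constant $c_3$ such that, with $\tau=e^{-c_3L(1+\ell)}$,*

$$
e^{-\lambda M}P(|S_{n+L}|\le M+2)\le e^{-c_3L}Y_n+\tau .
$$

*Proof:* If $\ell<2\log(1+\Lambda)$, the claim holds for small $c_3$ because $e^{-\lambda M}\le\tau$. Assume that $\ell\ge2\log(1+\Lambda)$.

If $\alpha_{n+1},\dots,\alpha_{n+L}$ contain fewer than $m$ ones, then $S_{n+L}\le m-2\delta W\le-3M$. Together with its mirror image, this shows that $|S_{n+L}|\le M+2$ requires at least $m$ ones and at least $m$ zeros. By symmetry, it suffices to bound the probability that $S_n\le0$ and at least $m$ ones follow in the next $L$ steps.

Partition this event according to the positions $t_1<\dots<t_m$ of the first $m$ ones. There are at most $\binom Lm$ parts. Fix a part $D$ of positive probability. Let $E_i$ be the event that $S_n\le0$ and that $\alpha_{n+1},\dots,\alpha_{t_i-1}$ follow the pattern of $D$. Put

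$$
p_i=P(\theta=1\mid E_i),\qquad d_i=-\log P(\alpha_{t_i}=1\mid E_i),\qquad T_i=d_i+\dots+d_m .
$$

Then $P(D)\le P(E_i)e^{-T_i}$ for every $i$.

Call $i$ *deep* if $p_i<e^{-\ell}$. Since $\zeta\le e^{-\ell}$, Lemma 1(a) gives $d_i\ge\ell-\log(1+\Lambda)\ge\ell/2$ for deep $i$.

If $i$ is not deep, then $\zeta\le p_i$ and $\log(1/p_i)\le m$, so Lemma 4 applies to $E_i$ with $p=p_i$. Also $\log(1/p_i)\le d_i+\log(1+\Lambda)$ by Lemma 1(a). Therefore $Y_n\ge P(E_i)e^{-C_2(1+d_i^2)}$ for a constant $C_2\ge1$.

Suppose that $P(D)>e^{C_2}Y_n$. Then

$$
C_2d_i^2>T_i\qquad\text{for every }i\text{ that is not deep}. \tag{6}
$$

Let $c_2=1/(2C_2)$ and $u_j=\min(c_2j,\ell/2)$. We show by induction on $j$ that $d_{m-j+1}\ge u_j$. This is clear if $i=m-j+1$ is deep. Otherwise, suppose that $d_i<u_j$. Since $u_r\ge(r/j)u_j$ for $r\le j$, the induction hypothesis gives

$$
T_i\ge d_i+\tfrac{j-1}2u_j\ge\tfrac j2d_i.
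$$

Then (6) gives $d_i>c_2j\ge u_j$, which is a contradiction. Consequently, $T_1\ge mu_m/2\ge c_2m\ell/2$.

We have shown that $P(D)\le e^{C_2}Y_n+e^{-c_2m\ell/2}$ in all cases. Summing over the parts and the two signs of $S_n$, we get

$$
e^{-\lambda M}P(|S_{n+L}|\le M+2)\le2e^{-\lambda M/2}\big(e^{C_2}Y_n+e^{-c_2m\ell/2}\big).
$$

This implies the claim for small $c_3$ and large $L$. $\square$

**Lemma 6.** *There is a constant $\kappa_2$ such that, with $\varepsilon_0=\xi/(\kappa_2L)+e^{-\kappa_2L}$, the inequality $J_n\ge5\varepsilon_0/\lambda$ implies $Y_n\ge\sqrt\tau$.*

*Proof:* Take $\kappa_2\le\min(\kappa_1,c_3)/2$. By (5), one of

$$
G_n,\qquad P(\theta=1,S_n\le0),\qquad P(\theta=0,S_n\ge0)
$$

is at least $\varepsilon_0$. In the first case, $Y_n\ge\varepsilon_0\ge\sqrt\tau$. By symmetry, it remains to treat the second.

Apply Lemma 4 with $E=\{S_n\le0\}$ and $p=\varepsilon_0$. This is allowed because $k\le C_1(1+2\kappa_2L)+1\le L$. With $H=-\log(\zeta+\Lambda^{-2}\varepsilon_0)\le C\log(e/\varepsilon_0)$, we obtain

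$$
-\log Y_n\le C\log^2(e/\varepsilon_0)+C\zeta H/\varepsilon_0 .
$$

The definition of $\varepsilon_0$ gives $\log(e/\varepsilon_0)\le1+\log L+\min(\kappa_2L,\ell)$. We also have both $H\le C(1+m)$ and $\zeta H\le\xi\log(e/\xi)$, where the last expression is zero if $\xi=0$. Hence $\zeta H\le C\xi(1+\ell)$. Since $\xi/\varepsilon_0\le\kappa_2L$,

$$
-\log Y_n\le C\log^2L+C\kappa_2L(1+\ell),
$$

with $C$ independent of $\kappa_2$. The right side is at most $\frac12c_3L(1+\ell)$ if $\kappa_2$ is small and $L$ is large. $\square$

*Proof of the upper bound in (1):* Suppose that $J_t\ge5\varepsilon_0/\lambda$ for $r\le t<s$, where $r\ge2K$, and let $\Gamma=\sum_{r\le t<s}G_t$. Since $G_t\le1$, we have $\sum_{r\le t<s}Y_{t-L}\le4L(\Gamma+3L)$. Lemmas 3 and 5 give

$$
J_s-J_r\le-\tfrac\delta4\Gamma+12Le^{-c_3L}(\Gamma+3L)+3\tau(s-r).
$$

Summing Lemma 6 over $r\le t<s-3L$ gives $4L\Gamma\ge(s-r-3L)\sqrt\tau$. Since $\sqrt\tau\le e^{-c_3L/2}$, for large $L$ we conclude that

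$$
J_s-J_r\le-\tau(s-r)+e^{-cL}. \tag{7}
$$

Thus $J_n$ cannot stay at or above $5\varepsilon_0/\lambda$ forever. When it crosses this level upward, it overshoots by at most $3e^{-\lambda M}$, by Lemma 3. By (7), it then gains at most $e^{-cL}$ before it returns. Hence $\limsup J_n\le5\varepsilon_0/\lambda+Ce^{-cL}$.

Finally, the posterior mean minimizes the mean squared error, so (3) and (5) give

$$
e_{n+1}\le2\Lambda\,\mathbb E(\theta-\mathbf 1\{S_n>0\})^2\le2\Lambda J_n .\qquad\square
$$

This proof remains valid if the agents see other earlier decisions in addition to the last $K$. Letting $K\to\infty$ therefore recovers the learning theorem of [4] for the random policy.

### 4.3. The lower bound with irrational agents

Let $\xi>0$. By symmetry, we may assume that $\zeta\ge\xi/2$. Put

$$
a=\frac{\zeta}{4B^2\Lambda K}.
$$

A window $x$ is *low* at time $n$ if $h_n(x)\le a$, and *high* otherwise. At a low window, Lemma 2(b) gives

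$$
1\le \frac{l^{(k)}}{\zeta}\le1+\frac1{4K},\qquad 1-\frac1{4K}\le\frac{1-l^{(k)}}{1-\zeta}\le1.
$$

This has the following consequence.

**(P)** Under either hypothesis, a string of at most $2K$ consecutive decisions, all made at low windows, has conditional probability within a factor of two of its probability under independent $\mathrm{Ber}(\zeta)$ draws.

Suppose that $e_n\le\varepsilon$ for all large $n$. We derive a contradiction when $\varepsilon/a$ is a sufficiently small constant, which proves the lower bound in (1). From now on, all times are large. By Lemma 2(c),

$$
P_1(x_n\text{ is low})\le B\varepsilon,\qquad P_0(h_n\ge a/2)\le2B\varepsilon/a. \tag{8}
$$

We say that the system is *settled* at time $n$ if $x_{n-2K},\dots,x_n$ are all low. Let $U_n$ be the $P_0$-probability of this event.

**Lemma 7.** *The upper limit of the time averages of $1-U_n$ is at most $C\varepsilon/a$.*

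*Proof:* Write $\bar u=\min(u,a)$, and let $\Phi(u)=\bar u-\bar u^2/(2a)$. This function is bounded and concave, with $\Phi''=-1/a$ on $(0,a)$. The quantity $D(u,v)=\Phi(v)+\Phi'(v)(u-v)-\Phi(u)$ vanishes if $u,v\ge a$, and it satisfies

$$
(\bar u-\bar v)^2\le2aD(u,v)\le(u-v)^2. \tag{9}
$$

Let $h_n^+$ be the odds given $(x_n,\alpha_{n+1})$. Then $\mathbb E_0[h_n^+\mid x_n]=h_n$ and $\mathbb E_0[h_n^+\mid x_{n+1}]=h_{n+1}$. Hence

$$
\mathbb E_0D(h_n^+,h_{n+1})-\mathbb E_0D(h_n^+,h_n)=\mathbb E_0\Phi(h_{n+1})-\mathbb E_0\Phi(h_n), \tag{10}
$$

and the right side has time average zero.

By Lemma 2(a), $D(h_n^+,h_n)=0$ unless $h_n<Ba$. In that case, Lemma 2(b) gives

$$
\mathbb E_0[(h_n^+-h_n)^2\mid x_n]=h_n^2\,\frac{(l^{(1)}-l^{(0)})^2}{l^{(0)}(1-l^{(0)})}\le\frac{Ca^3h_n}{\zeta}.
$$

So $\mathbb E_0D(h_n^+,h_n)\le Ca^2\varepsilon/\zeta$ by Lemma 2(c). By (9) and (10), the upper time average of $\mathbb E_0(\bar h_{n+1}-\bar h_n)^2$ is at most $Ca^3\varepsilon/\zeta$.

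If the system is not settled at time $n+2K$, then either $h_n\ge a/2$, or $\bar h$ rises by at least $a/2$ within $2K$ steps. In the second case,

$$
\sum_{t=n}^{n+2K-1}(\bar h_{t+1}-\bar h_t)^2\ge \frac{a^2}{8K}.
$$

By (8) and Markov's inequality, the upper time average of $1-U_n$ is at most $C\varepsilon/a+CK^2a\varepsilon/\zeta$. Since $K^2a^2\le\zeta$, the lemma follows. $\square$

An *entry* occurs at time $n$ if the system is settled at $n$ but not at $n-1$. An *exit* is the reverse transition. Let $\mathrm{In}^k_n$ and $\mathrm{Out}^k_n$ be their $P_k$-probabilities. The next lemma shows that entries carry much higher odds than exits.

**Lemma 8.** *We have $\mathrm{In}^1_n\ge\frac a{4B}\mathrm{In}^0_n$. If $U_n\ge1/2$ for $r\le n\le s$, then*

$$
\sum_{r<n\le s}\mathrm{Out}^1_n\le C\varepsilon\Big(1+\sum_{r<n\le s}\mathrm{Out}^0_n\Big).
$$

*Proof:* An entry at $n$ means that $x_{n-2K-1}$ is high and the next $2K+1$ windows are low. The high window has odds above $a$. The next decision has likelihood ratio at least $1/B$, and by (P) the remaining $2K$ decisions together have likelihood ratio at least $1/4$. The Markov property gives the first claim.

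Let $\nu_t$ be the probability that independent $\mathrm{Ber}(\zeta)$ decisions at times $t-K+1,\dots,t+K$ form a high window at some time in $(t,t+K]$. At most one exit can occur in $(t,t+K]$. If it occurs at time $u$, then $x_{t-K},\dots,x_{u-1}$ are low. By (P) and (8),

$$
\sum_{t<n\le t+K}\mathrm{Out}^1_n\le2B\varepsilon\nu_t. \tag{11}
$$

Conversely, fix a history that is settled at time $t-K$. Continue it by each string counted in $\nu_t$, and cut the string at the first high window. The resulting strings form a prefix-free set whose $\mathrm{Ber}(\zeta)$ probability is at least $\nu_t$. Each of them causes an exit, and (P) applies to it. Therefore

$$
\sum_{t-K<n\le t+K}\mathrm{Out}^0_n\ge\tfrac12U_{t-K}\,\nu_t. \tag{12}
$$

Divide $(r,s]$ into consecutive blocks of length $K$, the last of which may be shorter. For the first and last blocks, use (11) with $\nu_t\le1$. For the others, combine (11) and (12). Summing proves the second claim. $\square$

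*Proof of the lower bound in (1):* Suppose that $U_n\ge1/2$ on $[r,s]$, and take all sums over $(r,s]$. Entries and exits alternate, so (8) gives

$$
\sum\mathrm{In}^1_n\le\sum\mathrm{Out}^1_n+B\varepsilon,\qquad \sum\mathrm{Out}^0_n\le\sum\mathrm{In}^0_n+1.
$$

By Lemma 8, $\frac a{4B}\sum\mathrm{In}^0_n\le C\varepsilon(1+\sum\mathrm{In}^0_n)$. If $\varepsilon/a$ is small, this implies

$$
\sum_{r<n\le s}\mathrm{In}^0_n\le\tfrac18. \tag{13}
$$

Also, at every large time, $\mathrm{In}^0_n\le\frac{4B}a\mathrm{In}^1_n\le4B^2\varepsilon/a\le1/8$.

Suppose that $U_n<1/2$ at some large time. Every later interval on which $U\ge1/2$ then begins with $U\le5/8$, and by (13) we have $U\le3/4$ throughout it. Thus $U\le3/4$ forever, which contradicts Lemma 7.

Hence $U_n\ge1/2$ for all large $n$. By (13), $\sum_n\mathrm{In}^0_n$ is finite, and so is $\sum_n\mathrm{Out}^0_n$. However, at every time some window has odds at least one and is therefore high. It follows that $\nu_t\ge\min(\zeta,1-\zeta)^K>0$ for all $t$, and (12) makes $\sum_n\mathrm{Out}^0_n$ infinite. This is the required contradiction. $\square$

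### 4.4. The lower bound without irrational agents

Let $\xi=0$. There is now no external noise to force exits, and their total probability could be finite. We use new values of the parameters,

$$
a=B^{-18K},\qquad \varepsilon=a^3,
$$

so that $KBa\le B^{-16K}$. A window is again low if its odds are at most $a$, and high otherwise. We suppose that $e_n\le\varepsilon$ for all large $n$ and derive a contradiction.

Let $o$ be the window of $K$ zeros, $v_n=P_1(x_n=o)$ and $b_n=h_n(o)$. By the union bound, there is $n_1\ge K$ such that for $n\ge n_1$ the window of $K$ ones is high and

$$
P_0(x_n=o)\ge\tfrac12,\qquad v_n\le b_n\le2v_n\le4\varepsilon<a. \tag{14}
$$

A time $t$ is an *anchor* if $x_t=o$ and this window is low. It is *special* if it is an anchor or $x_t$ is high. Time zero is special because $h_0=1$. In this subsection, the system is *settled* at time $n$ if its last special time up to $n$ is an anchor. Entries and exits are defined from this notion as before.

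**Lemma 9.** *If no time strictly between $u$ and $n$ is special, then the product of the likelihood ratios of $\alpha_{u+1},\dots,\alpha_n$ is at least $1/(2B)$. Consequently, $\mathrm{In}^1_n\ge\frac a{2B}\mathrm{In}^0_n$.*

*Proof:* The first decision contributes at least $1/B$. The others are made at low windows, and they contain no run of more than $K$ zeros. By Lemma 2(b), each one among them contributes at least $1+B^{-2}$. Each run of zeros contributes at least $(1-Ba)^K\ge(1+B^{-2})^{-1}$. The number of runs of zeros exceeds the number of ones by at most one, which proves the first claim.

For the second claim, partition an entry according to the preceding special time, at which the odds exceed $a$. $\square$

For $t\ge n_1$, let $O^k(t)$ be the $P_k$-probability that $t$ is an anchor and that the next special time exists and has a high window. This is the probability of an exit whose last anchor is $t$. Define the integers $j(t)$ and $s(t)$ by

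$$
B^{-4j(t)}<b_t\le B^{-4(j(t)-1)},\qquad s(t)=t+Kj(t).
$$

**Lemma 10.** *For $t\ge n_1$,*

$$
O^1(t)\le\sqrt{b_t}\,O^0(t)+b_t^{4K},\qquad O^0(s(t))\ge b_t^{2K}.
$$

*Proof:* Write $b=b_t$, $j=j(t)$ and $s=s(t)$.

At a low window, a one has likelihood ratio at most $B^2$, and a zero at most one. So a path from the anchor to an exit that has fewer than $j$ ones has odds at most $bB^{2(j-1)}\le\sqrt b$. On a path with at least $j$ ones, each one follows the previous one, or time $t$, within $K$ steps, and it is made at a low window. Such paths have total $P_1$-probability at most

$$
(KBa)^j\le B^{-16Kj}\le b^{4K}. \tag{15}
$$

This proves the first inequality.

For the second, Lemma 2(b) and (14) give $v_{n+1}\ge v_n-2Bv_n^2$. The right side is increasing in $v_n$ on the range allowed by (14). Hence $v_{t+i}\ge v_t-2Biv_t^2\ge v_t/2$ for $i\le1/(4Bv_t)$. By (14), $j>13K$, so

$$
K(j+1)\le j^2\le B^{4j-7}\le\frac1{4Bv_t}.
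$$

Therefore

$$
b_u\ge b/4\qquad\text{for }t\le u\le s+K. \tag{16}
$$

Let $D_i$ be the event that $x_s=o$ and the next $i$ decisions are ones. Let $\omega_i$ be the resulting window, and let $i^*\le K$ be the first index for which $\omega_i$ is high at time $s+i$. We prove by induction that

$$
P_0(D_i)\ge\frac12\Big(\frac b{16B^2}\Big)^i\ge b^{2K},\qquad 0\le i\le i^*. \tag{17}
$$

The second inequality holds because $b\le1/(32B^2)$, and the case $i=0$ is in (14).

Suppose that (17) holds for some $i<i^*$. If a path has no special time in $[t,s]$, then each of its $j$ blocks of $K$ decisions after $t$ contains a one made at a low window. By (15), these paths have $P_0$-probability at most $b^{4K}\le\frac12P_0(x_{s+i}=\omega_i)$.

Partition the other paths that end in $x_{s+i}=\omega_i$ according to their last special time. At that time, the odds are at least $b/4$, either by (16) or because the window is high. By Lemma 9 and the Markov property,

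$$
h_{s+i}(\omega_i)\ge\frac12\cdot\frac b4\cdot\frac1{2B}=\frac b{16B}.
$$

Lemma 2(b) now gives (17) for $i+1$. The event $D_{i^*}$ is an exit with last anchor $s$, which completes the proof. $\square$

*Proof of (2):* For $n_1<N\le\infty$, let $\mathcal I_N$ be the number of entries at times in $(n_1,N]$. Let $\mathcal O_N$ be the number of exits with last anchor in $[n_1,N]$. By Lemma 9,

$$
\mathbb E_1\mathcal I_N\ge\frac a{2B}\,\mathbb E_0\mathcal I_N. \tag{18}
$$

We next sum the first inequality of Lemma 10 over $n_1\le t\le N$. If $s(t)\le N$, we use $b_t^{4K}\le b_tO^0(s(t))$. Times $t$ with the same $s(t)$ have distinct $j(t)$, so their values $b_t$ add up to at most

$$
2\sqrt\varepsilon\sum_{j\ge1}B^{-2(j-1)}\le4\sqrt\varepsilon.
$$

The terms $b_t^{4K}$ with $t\le N<s(t)$ add up to at most $\sum_{j\ge1}KjB^{-4(j-1)}\le2K$. Thus

$$
\mathbb E_1\mathcal O_N\le6\sqrt\varepsilon\,\mathbb E_0\mathcal O_N+2K\,\mathbf 1\{N<\infty\}. \tag{19}
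$$

Our parameters satisfy $6\sqrt\varepsilon<a/(2B)$. For finite $N$, we have $|\mathcal I_N-\mathcal O_N|\le1$, so (18) and (19) bound $\mathbb E_0\mathcal O_N$ uniformly in $N$. Hence $\mathbb E_0\mathcal O_\infty$ is finite. By Lemma 10, it is positive, and $b_t\to0$.

The probability of leaving the window $o$ at time $n+1$ is at most $Bb_n$, which tends to zero. Between two arrivals at $o$ there is a departure, so the arrival probabilities have time average zero. On the other hand, the mirror images of Lemma 1(a) and (b) give

$$
P(\alpha_n=1,\ \alpha_{n+1}=\dots=\alpha_{n+K}=0)\ge\big(\Lambda^{-2}P(\alpha_n=1,\theta=0)\big)^K\ge(ce_n)^K.
$$

The last step uses $P(\alpha_n=1,\theta=0)\ge\Lambda^{-1}\mathbb E\beta_n(1-\beta_n)$ and (3). Therefore $e_n$ has time average zero. By the union bound and Lemma 2(c),

$$
\liminf_nP_0(x_n\ne o)=0,\qquad \liminf_nP_1(x_n\text{ is low})=0.
$$

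By Fatou's lemma, there are infinitely many anchors $P_0$-almost surely, and infinitely many times with a high window $P_1$-almost surely. So under $P_0$ every exit is followed by an entry, and under $P_1$ every entry is followed by an exit. Using (18) and (19) with $N=\infty$, we obtain

$$
\frac a{2B}\mathbb E_0\mathcal O_\infty\le\frac a{2B}\mathbb E_0\mathcal I_\infty\le\mathbb E_1\mathcal I_\infty\le\mathbb E_1\mathcal O_\infty\le6\sqrt\varepsilon\,\mathbb E_0\mathcal O_\infty .
$$

This is impossible, because $0<\mathbb E_0\mathcal O_\infty<\infty$. Hence $e^*\ge B^{-54K}$, and Theorem 1 is proved. $\square$

## 5. Examples and comparisons

The binomial and Gaussian data models of [4] satisfy (A1) and (A2) for a suitable $\Lambda$. With the random policy, a long-run error of $\varepsilon$ therefore requires a memory of order $\log(1/\varepsilon)$ if $\xi=0$. For fixed $\xi\in(0,1)$ and $\varepsilon\to0$, it requires a memory of order $\xi/\varepsilon$. In both cases, a memory of this order also suffices. In the Gaussian model with $\xi=0$, the deterministic policy has $e^*=0$ for every $K\ge1$ [11], so there the randomization destroys asymptotic learning.

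The theorem also applies to agents who maximize expected utility. Suppose that an agent chooses one when its belief exceeds a private threshold, drawn independently of everything else, as in models with diverse preferences [5, 15]. If the threshold has a density bounded above and away from zero on $[0,1]$, the induced policy is regular, and $\xi$ is the probability that the threshold lies outside $[0,1]$.

Similarly, the logit response $f(\beta)=1/(1+e^{-r(2\beta-1)})$ with $r>0$ corresponds to a regular policy with $\xi=2/(1+e^r)$ and $\eta=1/2$. For fixed $r$ and observations satisfying our assumptions, the upper limit of $\mathbb E(\pi_n-\theta)^2$ is thus of order $1/K$.

We finally show that noise alone does not force the order $1/K$. The rule below uses rare transitions out of a consensus, an idea taken from [10].

**Proposition 1.** *Assume (A1), $\xi>0$ and $\eta=1/2$. There are randomized rules for the rational agents, depending only on their index, window and private observation, for which $e^*\le Ce^{-cK}$.*

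*Proof:* We may assume that $K$ is large. Divide the agents into blocks of length $L=\lfloor K/2\rfloor$, so that each agent sees the whole preceding block. Let $d=(1-\xi)/(8\Lambda)$. A block is *decided* for $k$ if more than a fraction $1/2+d$ of its decisions equal $k$, and *undecided* if this holds for neither $k$. After a block decided for $k$, the rational agents choose $k$.

In the first block and after an undecided block, they use only their observations. Let $Q$ be the indicator from the proof of Lemma 1, and let $q_k=\mathbb E_kQ$. The agent chooses one with probability

$$
\frac12+\frac{Q-(q_0+q_1)/2}{2\Lambda(q_1-q_0)}.
$$

After averaging over the type, its decision is correct with probability $1/2+2d$ under each hypothesis.

The labels "right", "wrong" and "undecided" of the blocks form a homogeneous Markov chain with positive transition probabilities. Let $r$ and $r'$ be the probabilities that a decided block is followed by an undecided block and by an oppositely decided block, respectively. By Hoeffding's inequality, $r\le e^{-cL}$, and an undecided block is followed by a right one with probability at least $1-e^{-cL}$.

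After a decided block, the number of agreeing decisions is binomial with success probability $1-\xi/2\ge1/2+1/(2\Lambda)$. Below $L/2$, its probability mass function falls by at least a constant factor at each downward step. Hence $r'\le Ce^{-cL}r$.

The balance equations for the stationary distribution $\mu$ now give

$$
\mu(\text{undecided})\le2r,\qquad (r+r')\,\mu(\text{wrong})\le r'+2re^{-cL}.
$$

A rational agent can err only after a wrong or undecided block, so $e^*\le Ce^{-cK}$. $\square$

## 6. Conclusions

We determined how the long-run error of Bayesian agents with regular random policies depends on their memory, for observations that are uniformly informative and have bounded $\chi^2$-divergences. The error is positive and exponentially small in $K$ when all agents are rational. It is of order $\xi/K$ when a fixed fraction $\xi\in(0,1)$ is irrational. With fair coins a designed rule avoids this loss, but no choice of uniformly regular policies does.

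We have not identified the sharp constants. Our lower bounds concern the upper limit of the error, and we do not show that the error converges. The two bounds in (1) also do not match when $\xi$ is positive but exponentially small in $K$.

## References

[1] A. V. Banerjee, A simple model of herd behavior, *Quarterly Journal of Economics* 107 (1992) 797–817.

[2] S. Bikhchandani, D. Hirshleifer, I. Welch, A theory of fads, fashion, custom, and cultural change as informational cascades, *Journal of Political Economy* 100 (1992) 992–1026.

[3] L. Smith, P. Sørensen, Pathological outcomes of observational learning, *Econometrica* 68 (2000) 371–398.

[4] Y. Wang, P. M. Djurić, Social learning with heterogeneous agents and sequential decision making, *Digital Signal Processing* 47 (2015).

[5] J. K. Goeree, T. R. Palfrey, B. W. Rogers, Social learning with private and common values, *Economic Theory* 28 (2006) 245–264.

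[6] J. K. Goeree, T. R. Palfrey, B. W. Rogers, R. D. McKelvey, Self-correcting information cascades, *Review of Economic Studies* 74 (2007) 733–762.

[7] Y. Peres, M. Z. Rácz, A. Sly, I. Stuhl, How fragile are information cascades?, arXiv:1711.04024.

[8] I. Arieli, Y. Babichenko, M. Mueller-Frank, Sequential naive learning, arXiv:2101.02897.

[9] T. M. Cover, Hypothesis testing with finite statistics, *Annals of Mathematical Statistics* 40 (1969) 828–835.

[10] M. E. Hellman, T. M. Cover, Learning with finite memory, *Annals of Mathematical Statistics* 41 (1970) 765–782.

[11] D. Acemoglu, M. A. Dahleh, I. Lobel, A. Ozdaglar, Bayesian learning in social networks, *Review of Economic Studies* 78 (2011) 1201–1236.

[12] K. Drakopoulos, A. Ozdaglar, J. N. Tsitsiklis, On learning with finite memory, *IEEE Transactions on Information Theory* 59 (2013) 6859–6872.

[13] Z. Zhang, E. Chong, A. Pezeshki, W. Moran, Hypothesis testing in feedforward networks with broadcast failures, *IEEE Journal of Selected Topics in Signal Processing* 7 (2013) 797–810.

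[14] Z. Zhao, Social learning against garbling, arXiv:2608.16599.

[15] I. Lobel, E. Sadler, Preferences, homophily, and social learning, *Operations Research* 64 (2016) 564–584.

[16] N. Kartik, S. Lee, T. Liu, D. Rappoport, Beyond unbounded beliefs: How preferences and information interplay in social learning, *Econometrica* 92 (2024).

[17] A. Banerjee, D. Fudenberg, Word-of-mouth learning, *Games and Economic Behavior* 46 (2004) 1–22.
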